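# A Short Proof of the Sharp Guarantee for Sparse Embedded $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing the features of a data matrix $X$ into $\tilde d$ signed buckets reduces the dimension of a $k$-means problem in $\mathcal O(nnz(X))$ time. The main theorem of Liu, Shen and Tsang [1] asserts that $\tilde d=\mathcal O(\max(\frac{k+\log(1/\delta)}{\epsilon^2},\frac{6}{\epsilon^2\delta}))$ buckets preserve all clustering costs within $1\pm\epsilon$, with probability $1-\mathcal O(\delta)$. We show that this statement is false if its hidden constants are absolute. It is true if they may depend on $k$, and the correct dimension is $\Theta(\frac{k^2}{\epsilon^2\delta})$. We give a short, self-contained proof of this sharp form. The upper bound was known, through arguments that split $X$ into a head and a tail and estimate head, tail and cross terms separately. Our proof replaces those estimates with one trace identity and the fact that $GG'$ and $G'G$ have the same eigenvalues.

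## 1 Introduction

The running time of $k$-means clustering grows with the number of features, so it is common to map the data to a low dimension first. Random linear maps are attractive because they can be chosen without looking at the data. [2] obtain a $2+\epsilon$ approximation from a dense sign matrix with $\mathcal O(k/\epsilon^2)$ columns. [3] improve the ratio to $1+\epsilon$, [4] sharpen the dependence on the failure probability, and [5] reduce the dimension to $\mathcal O(\log(k/\epsilon)/\epsilon^2)$.

CountSketch [6, 7] is faster to apply, since it has one non-zero entry per feature. [3] show that it preserves all clustering costs in dimension $\mathcal O(k^2/(\epsilon^2\delta))$. For the same map, [1, Theorem 1] claim a dimension linear in $k$. **That claim cannot be proved with absolute constants, because it is false.** We give data sets on which its success probability tends to zero as $k$ grows. We therefore prove the strongest statement that is true for this algorithm, up to constant factors.

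The simplest earlier proofs that we know are those of Chowdhury, Yang and Drineas [8] and Musco and Musco [9], both written to streamline [3, 10]. They cut the singular value decomposition (SVD) of $X$ into a head and a tail, and bound three kinds of error by three different arguments. The resulting conditions must then be verified for the random map. Table 1 compares these analyses with ours.

Table 1: Proofs that a sketch preserves all clustering costs. The last column counts the conditions that the deterministic part of each proof places on the sketch.

| ANALYSIS | SPLITS $X$ | TREATMENT OF THE ERROR | CONDITIONS |
|---|---|---|---|
| [3, Lemma 6], used in [1] | Yes | Head, tail and two cross terms | 4 |
| [8] and [9, Theorem 2] | Yes | Head, tail and cross terms | 4 |
| [10], as presented in [9, Theorem 9] | Yes | Head, tail and cross terms | 2 |
| THIS PAPER | No | One identity | 2 (norm and trace of one matrix) |

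Our contribution is Lemma 1, which to our knowledge is new. It controls the errors of all clusterings at once. What remains is one variance computation and one use of Markov's inequality. The proof quotes no subspace embedding theorem, matrix product theorem or result on optimal low-rank approximation.

The other ingredients are borrowed, and we reprove them. The ridge normalization and Lemma 2 come from [10]. Separating a trace that does not depend on the clustering appears, without the normalization, in [3, Lemma 5]. Lemma 3 is the standard second moment bound for CountSketch [11, 12], and [13] apply such bounds to ridge-normalized matrices. Our counterexamples adapt to clustering the collision arguments of [14, 15] for subspace embeddings.

Section 2 defines the problem and states the results. Section 3 proves the guarantee. Section 4 constructs the data sets that show it is sharp, and Section 5 concludes.

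## 2 Sparse Embedded $k$-Means Clustering

### 2.1 $\epsilon$-Approximation $k$-Means Clustering

The rows of $X\in\mathbb R^{n\times d}$ are the data points, and the rows of $\hat X\in\mathbb R^{n\times\tilde d}$ are their images. We write $A'$, $\|A\|_2$ and $\|A\|_F$ for the transpose, spectral norm and Frobenius norm of $A$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Let $\mathcal P$ be the set of orthogonal projections on $\mathbb R^n$ of rank at most $k$. For $P\in\mathcal P$, put

$$c(P)=\|X-PX\|_F^2,\qquad \hat c(P)=\|\hat X-P\hat X\|_F^2 .$$

A partition of the points into $k$ non-empty clusters has an indicator matrix $D\in\mathbb R^{n\times k}$. Its entry $D_{ij}$ is $z_j^{-1/2}$ if point $i$ lies in cluster $j$, whose size is $z_j$, and is zero otherwise. Then $DD'\in\mathcal P$, and multiplying by $DD'$ replaces every point with its centroid. We call $DD'$ a *clustering*.

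**Definition 1** ($k$-Means Clustering). *The $k$-means problem for $X$ asks for a clustering $P$ that minimizes $c(P)$.*

**Definition 2** ($\epsilon$-Approximation Embedded Matrix [1, 3]). *We call $\hat X$ an $\epsilon$-approximation embedded matrix for $X$ if there is a $\tau\ge0$ such that every clustering $P$ satisfies*

$$(1-\epsilon)\,c(P)\le\hat c(P)+\tau\le(1+\epsilon)\,c(P).\tag{1}$$

**Remark.** Let $P^*$ be an optimal clustering for $X$, and let $\hat P$ be within a factor $\gamma\ge1$ of optimal for $\hat X$. Eq.(1) gives

$$(1-\epsilon)\,c(\hat P)\le\hat c(\hat P)+\tau\le\gamma\,(\hat c(P^*)+\tau)\le\gamma(1+\epsilon)\,c(P^*).\tag{2}$$

This is how [1] use the definition. Since $\hat P$ depends on $\hat X$, Eq.(1) is needed for all clusterings simultaneously.

### 2.2 Sparse Embedding

---
**Algorithm 1** Sparse Embedded $k$-Means Clustering [1]

---
**Input:** $X\in\mathbb R^{n\times d}$ and positive integers $k$, $\tilde d$.

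1. Draw buckets $h(1),\dots,h(d)\in\{1,\dots,\tilde d\}$ and signs $q_1,\dots,q_d\in\{\pm1\}$, all uniform and independent.
2. Let $S\in\mathbb R^{d\times\tilde d}$ have $S_{i,h(i)}=q_i$ and zeros elsewhere. This is the matrix $Q\Phi$ of [1].
3. Cluster the rows of $\hat X=XS$.

---

The sharp form of the main theorem of [1] is as follows.

**Theorem 1.** *Let $X\in\mathbb R^{n\times d}$ be arbitrary, let $0<\epsilon<1$, and let $\hat X$ come from Algorithm 1. With probability at least $1-\frac{72k^2}{\epsilon^2\tilde d}$,*

$$|\hat c(P)-c(P)|\le\epsilon\,c(P)\quad\text{for all }P\in\mathcal P.\tag{3}$$

*In particular, if $\tilde d\ge\frac{72k^2}{\epsilon^2\delta}$, then with probability at least $1-\delta$, $\hat X$ is an $\epsilon$-approximation embedded matrix for $X$, with $\tau=0$.*

The next theorem shows that only the constant can be improved.

**Theorem 2.** *Let $k\ge2$, $\tilde d\ge1$, $0<\epsilon<1$ and $L\ge1$.*

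*(i) There is an $X$ with $d>\tilde d$ for which $\hat X$ fails to be an $\epsilon$-approximation embedded matrix with probability at least $\frac14\big(1-e^{-k^2/(16\epsilon^2\tilde d)}\big)$.*

*(ii) There is an $X$ with $d>\tilde d$ for which, with probability at least $1-e^{-(k-1)(k-2)/(4\tilde d)}$, every optimal clustering of $\hat X$ costs more than $L$ times the optimum on $X$.*

**Remark.** Together these settle both readings of [1, Theorem 1].

- *Constants may depend on $k$.* The statement is true. Once $\tilde d\ge 6/(\epsilon^2\delta)$, Theorem 1 bounds the failure probability by $12k^2\delta$.
- *Constants are absolute.* The statement is false. For fixed $\epsilon$ and $\delta$, it takes $\tilde d=\mathcal O(k)$. Apply Theorem 2(ii) with $L=\frac{1+\epsilon}{1-\epsilon}$. By Eq.(2), Definition 2 then fails with probability tending to one as $k\to\infty$.

Moreover, Theorem 2(i) and the bound $-\ln(1-4\delta)\le8\delta$ show that failure probability $\delta\le1/8$ requires $\tilde d\ge k^2/(128\epsilon^2\delta)$.

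## 3 Proofs

Fix $\lambda>0$ and define

$$C=XX',\qquad H=C+\lambda\mathbf I_n,\qquad M=H^{-1/2}X,\qquad W=SS'-\mathbf I_d,\qquad Y=MWM'.$$

For $P\in\mathcal P$, write $Z=\mathbf I_n-P$, so that $c(P)=tr(ZCZ)$. The matrix $Y$ does not depend on $P$. Our first lemma shows that its norm and trace control every error.

**Lemma 1.** *For every matrix $S$ and every $P\in\mathcal P$,*

$$\big|\hat c(P)-c(P)-\lambda\,tr(Y)\big|\le\|Y\|_2\,\big(c(P)+k\lambda\big).$$

*Proof.* Let $G=H^{1/2}Z$ and $N=GG'-\lambda\mathbf I_n$. Since $ZX=G'M$,

$$\hat c(P)-c(P)=tr(ZXWX'Z)=tr(G'YG)=\lambda\,tr(Y)+tr(YN).\tag{4}$$

As $G$ is square, $N$ has the same eigenvalues $\mu_1,\dots,\mu_n$ as

$$G'G-\lambda\mathbf I_n=ZHZ-\lambda\mathbf I_n=ZCZ-\lambda P.$$

The matrices $ZCZ$ and $\lambda P$ are positive semidefinite and have orthogonal ranges. Hence $\sum_i|\mu_i|=tr(ZCZ)+\lambda\,tr(P)\le c(P)+k\lambda$. In an orthonormal eigenbasis $u_1,\dots,u_n$ of $N$, we get $|tr(YN)|=|\sum_i\mu_i\,u_i'Yu_i|\le\|Y\|_2\sum_i|\mu_i|$. $\square$

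Next we bound the size of $M$.

**Lemma 2.** *We have $\|M\|_2\le1$, and $\|M\|_F^2\le k+c(P)/\lambda$ for every $P\in\mathcal P$.*

*Proof.* The matrix $MM'=C(C+\lambda\mathbf I_n)^{-1}$ satisfies both $MM'\preceq\mathbf I_n$ and $MM'\preceq C/\lambda$. Therefore $\|M\|_F^2=tr(PMM'P)+tr(ZMM'Z)\le k+c(P)/\lambda$. $\square$

The distribution of $S$ enters only through the following computation.

**Lemma 3.** *For $S$ as in Algorithm 1, both $\mathbb E\|Y\|_F^2$ and $\mathbb E[tr(Y)^2]$ are at most $2\|M\|_F^4/\tilde d$.*

*Proof.* The diagonal of $W$ is zero, and $W_{ij}=q_iq_j\mathbf 1[h(i)=h(j)]$ for $i\ne j$. The entries with $i<j$ have mean zero and variance $1/\tilde d$, and the independent signs make them uncorrelated. So for any fixed $A\in\mathbb R^{d\times d}$,

$$\mathbb E[tr(AW)^2]=\frac1{\tilde d}\sum_{i<j}(A_{ij}+A_{ji})^2\le\frac2{\tilde d}\|A\|_F^2.$$

Let $m_1',\dots,m_n'$ be the rows of $M$. Taking $A=m_bm_a'$ gives $\mathbb E[Y_{ab}^2]\le2\|m_a\|_2^2\|m_b\|_2^2/\tilde d$, and summing over $a,b$ gives the first bound. Taking $A=M'M$, for which $\|A\|_F\le\|M\|_F^2$, gives the second. $\square$

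*Proof of Theorem 1.* Let $c^*=\min_{P\in\mathcal P}c(P)$, take any $\lambda>c^*/k$, and put $\Delta=2\|Y\|_2+|tr(Y)|/k$. By Lemma 1,

$$|\hat c(P)-c(P)|\le\Delta\max\{c(P),k\lambda\}\quad\text{for all }P\in\mathcal P.\tag{5}$$

Lemma 2 gives $\|M\|_F^2\le2k$. By Lemma 3, $\|Y\|_2$ and $tr(Y)$ then have second moments at most $8k^2/\tilde d$. The triangle inequality in $L^2$ gives $\mathbb E[\Delta^2]\le72k^2/\tilde d$. By Markov's inequality, the event

$$|\hat c(P)-c(P)|\le\epsilon\max\{c(P),k\lambda\}\quad\text{for all }P\in\mathcal P\tag{6}$$

has probability at least $1-72k^2/(\epsilon^2\tilde d)$. As $\lambda$ decreases to $c^*/k$, these events decrease to the event in Eq.(3), because $c(P)\ge c^*$. That event therefore obeys the same bound. $\square$

This completes the proof of the main theorem. As a by-product, Lemmas 1 and 2 also recover the dimension announced in [1] if the map is changed. Unlike Theorems 1 and 2, this corollary relies on cited results.

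**Corollary 1.** *Let $0<\epsilon,\delta<1/2$ and $\ell\ge2$. Suppose a random $S\in\mathbb R^{d\times\tilde d}$ satisfies*

$$\mathbb E\|U'(SS'-\mathbf I_d)U\|_2^\ell<\epsilon^\ell\delta\tag{7}$$

*for every $U$ with at most $2k$ columns, all orthonormal. Then with probability at least $1-2\delta$, $\hat X=XS$ satisfies Eq.(3) with $8\epsilon$ in place of $\epsilon$.*

*Proof.* Take $\lambda>c^*/k$. Under Eq.(7), [4, Theorem 1] states that any fixed $M$ satisfies $\|MWM'\|_2\le\epsilon(\|M\|_2^2+\|M\|_F^2/k)$ with probability at least $1-\delta$. By Lemma 2, this gives $\|Y\|_2\le3\epsilon$.

Applying Eq.(7) to single columns, the $L^\ell$ norm of $tr(Y)=\sum_am_a'Wm_a$ is at most $2k\epsilon\delta^{1/\ell}$. So $|tr(Y)|\le2k\epsilon$ with probability at least $1-\delta$. On both events, Eq.(5) holds with $\Delta\le8\epsilon$. Now let $\lambda$ decrease to $c^*/k$ as before. $\square$

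**Remark.** Eq.(7) holds with $\tilde d=\mathcal O((k+\log(1/\delta))/\epsilon^2)$ and a suitable $\ell$ for dense matrices with independent entries $\pm\tilde d^{-1/2}$ [4, Section 2.1]. The recent preprint [16, proof of Theorem 1.1] obtains it in the same dimension with $\mathcal O(\log(k/\delta)/\epsilon)$ non-zeros per feature.

## 4 Hard Data Sets

### 4.1 Constructions

In both constructions, we append zero columns to $X$ to ensure that $d>\tilde d$. We use the birthday bound: $r$ independent uniform draws from $b$ values are all distinct with probability at most $e^{-r(r-1)/(2b)}$.

*Proof of Theorem 2(i).* Let $s=\lceil1/\epsilon\rceil-1$, so that $1/(2\epsilon)\le s<1/\epsilon$. Let $x_1,\dots,x_k$ be the indicator vectors of $k$ disjoint sets of $s$ features. The data set consists of three copies of each $x_a$.

**Reducing to distances.** Grouping equal points costs zero on both $X$ and $\hat X$, so Eq.(1) forces $\tau=0$. For $a\ne b$, move one copy of $x_a$ into the cluster of $x_b$, and put $v=x_a-x_b$. This clustering costs $\frac34\|v\|_2^2$ on $X$ and $\frac34\|S'v\|_2^2$ on $\hat X$. We have $\|v\|_2^2=2s$ and

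$$\|S'v\|_2^2-\|v\|_2^2=2g,\qquad g=\sum_{i<j:\ h(i)=h(j)}v_iv_jq_iq_j\in\mathbb Z.$$

If $g\ne0$, the relative error is at least $1/s>\epsilon$, and Eq.(1) fails.

**Bounding the probability.** The data use $r=ks\ge2$ features, and $r(r-1)\ge r^2/2\ge k^2/(8\epsilon^2)$. So with probability at least $1-e^{-k^2/(16\epsilon^2\tilde d)}$, two of these features $i\ne j$ share a bucket.

Fix such an $h$, and choose $a\ne b$ so that $v_i$ and $v_j$ are both non-zero. Fix all signs except $q_i$ and $q_j$. The average of $q_iq_jg$ over the four remaining choices is $v_iv_j\ne0$, so at least one choice has $g\ne0$. Given $h$, the failure probability is thus at least $1/4$. $\square$

*Proof of Theorem 2(ii).* Choose $0<\eta<1$ with $\eta^2<2/L$. Take the $k+1$ points $0,\ \eta e_1,\ e_1,\dots,e_{k-1}$, where the $e_i$ are standard basis vectors. Every clustering joins exactly one pair and costs half of that pair's squared distance. The optimum on $X$ is therefore at most $\eta^2/2<1/L$.

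The images of $e_1,\dots,e_{k-1}$ are independent and uniform over $2\tilde d$ signed basis vectors. With probability at least $1-e^{-(k-1)(k-2)/(4\tilde d)}$, two of them coincide. The optimum on $\hat X$ is then zero, so every optimal clustering of $\hat X$ joins two points with the same image. The images of $0$ and $\eta e_1$ have norms $0$ and $\eta$, while all the others have norm $1$. Hence the joined pair is some $e_i,e_j$, which costs $1$ on $X$. $\square$

### 4.2 Consequences for the Original Proof

- The step that fails is [1, Theorem 2(i)]. It quotes a spectral matrix product bound in dimension $\mathcal O((k+\log(1/\delta))/\epsilon^2)$, a rate that is valid for dense sign matrices but not for Algorithm 1. If the top $2k$ right singular vectors of $X$ are $e_1,\dots,e_{2k}$, the matrix bounded there contains the leading $2k\times2k$ block of $W$. One collision among these features makes its norm at least $1$.

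- The intermediate results of [1] assume $rank(X)>2k$, but this assumption does not rescue the theorem. For fixed $S$, the matrices $X$ satisfying Definition 2 form a closed set, since $0\le\tau\le2\|X\|_F^2$. There are only finitely many $S$. So Theorem 2(i) survives every sufficiently small perturbation of $X$, including perturbations to rank $3k$ when $d\ge3k$.

## 5 Conclusion

For $k\ge2$ and $\delta\le1/8$, the sparse embedding of [1] needs $\Theta(k^2/(\epsilon^2\delta))$ dimensions to preserve all $k$-means costs in the worst case. A dimension linear in $k$ requires a different map. The sharp guarantee has a short proof: after ridge normalization, each clustering is represented by a matrix with the eigenvalues of $ZCZ-\lambda P$, whose absolute values sum to at most $c(P)+k\lambda$. This observation replaces the head, tail and cross term estimates of earlier proofs, and it applies to any sketching matrix.
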